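\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\gam}{\gamma}
\newcommand{\lam}{\lambda}
\newcommand{\sig}{\sigma}
\newcommand{\ep}{\epsilon}
\newcommand{\om}{\omega}
\newcommand{\vt}{\vartheta}
\newcommand{\vp}{\varphi}
\newcommand{\p}{\partial}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\sn}{\mathsf{s}_n}
\newcommand{\tD}{\tilde{D}}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\title[Uniform inference for the skewed stable OU process]{A uniform Berry--Esseen bound and local asymptotics for the skewed stable Ornstein--Uhlenbeck process}
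\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study maximum likelihood estimation of all five parameters of an Ornstein--Uhlenbeck process driven by a skewed $\al$-stable L\'evy process, $0<\al<2$, and observed $n$ times with step $h$. Let $\lam$ be the mean-reversion parameter and $N=\min\{n,1/(|\lam|h)\}$. We prove that the law of the Studentized global maximum likelihood estimator is within $N^{-\min\{1/2,\,1/\al-1/2\}}$ of the standard normal law over convex sets, up to a power of $\log N$. The constants do not depend on the drift, scale, initial value, step or horizon, so one bound covers the ergodic, unit-root and explosive cases. The exponent is optimal for $\al>1$. Local asymptotic mixed normality and efficiency hold whenever $N\to\infty$, and without this condition no estimator is locally uniformly normal after the same Studentization. Over a fixed period, we show that a conjecture of Kawamo and Masuda holds in their parametrization exactly when $\al>2/3$, and for every $\al$ after a change of coordinates.
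\end{abstract}

\maketitle

\section{Introduction}

Let $Y$ be the skewed stable Ornstein--Uhlenbeck (OU) process
\begin{equation}\label{sde}
dY_t=(\mu-\lam Y_t)dt+\sig\,dJ_t,\qquad Y_0=y_0\in\R,
\end{equation}
where $J$ is a stable L\'evy process with index $\al\in(0,2)$ and skewness $\be\in(-1,1)$. The parameter $\theta=(\lam,\mu,\al,\sig,\be)$ is to be estimated from $(Y_{t_j})_{j=0}^n$, where $t_j=jh$.

Kawamo and Masuda \cite[Theorem 3.1]{KM} treated a fixed period $T=nh$, a bounded parameter set and $\al>1$. They established local asymptotic mixed normality (LAMN). They also showed that the likelihood and its Euler approximation have local maxima which are asymptotically mixed normal and efficient. They conjectured the likelihood statements for $\al\le1$, and left aside the case $T\to\infty$, where the behavior of $Y$ depends on the sign of $\lam$. This paper has three objectives.
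\begin{itemize}
\item We replace the limit theorem by a finite-sample bound for the \emph{global} maximum likelihood estimator (MLE). The bound covers all $\al\in(0,2)$ and is uniform in $(\lam,\mu,\sig,y_0,h)$ without any boundedness assumption. LAMN and efficiency follow as soon as $n\to\infty$ and $\lam h\to0$.
\item We show that the condition $\lam h\to0$ is necessary, and that the exponent in the bound is optimal for $\al>1$, already in the setting of \cite{KM}.
\item We settle the conjecture. LAMN in the parameter $\theta$ holds for $\al>2/3$ and fails for $\al\le2/3$, whatever the rate matrix.
\end{itemize}

For symmetric noise and fixed $T$, non-diagonal rate matrices were used by Brouste and Masuda \cite{BM} for L\'evy processes, by Cl\'ement and Gloter \cite{CG} for quasi-likelihood estimation of SDEs, and by Masuda \cite{M23} for the OU likelihood. Skewed L\'evy processes with known index were studied in \cite{IKM}. Kulyk and Masuda \cite{KuM} estimate the drift of locally stable SDEs by least absolute deviations, for bounded $T$ and in the ergodic case. Their rate is $\sqrt n h^{1-1/\al}$, under restrictions on the mesh. Gushchin, Pavlyukevich and Ritsch \cite{GPR} obtained LAMN for a continuously observed ergodic OU process with heavy tails and a Brownian component.

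The sampled process is an autoregression, and two of its regimes are well understood qualitatively. At a unit root, infinite variance makes $M$-estimators mixed normal. This goes back to Knight \cite{Kn}, and Zhang and Chan \cite{ZC} treated the stable MLE near a unit root. For a fixed stationary root, the MLE has a non-standard limit \cite{ACD}. To our knowledge, neither a rate of normal approximation for the MLE nor a result uniform across the regimes was available.

Our main tool is Stein's method combined with integration by parts \cite{Got,Cha}. The global estimate follows the Hellinger approach of \cite{IH}, with a Sobolev embedding as in \cite{Yos}. The efficiency proof is the classical Bayesian argument for LAMN families; see \cite{Jeg}. What makes these tools work uniformly is Lemma \ref{lem:design}, which bounds the regressors from above and below in terms of the largest weighted innovation.

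Section \ref{sec:pre} collects facts about stable densities and the likelihood. Section \ref{sec:main} states the results. The main theorem is proved in Appendix \ref{app:A}, and the other two theorems in Appendix \ref{app:B}.

\section{Preliminaries}\label{sec:pre}

Fix a compact rectangle $K\subset(0,2)\times(-1,1)$ and a compact subset $K_0$ of its interior. The true $(\al,\be)$ lies in $K_0$, and likelihoods are maximized subject to $(\al,\be)\in K$. Unless stated otherwise, the positive constants $c,C$, and those implicit in $\lesssim$, depend only on $K$ and $K_0$.

\subsection{Skewed stable distribution}

Put $t_\al=\tan(\pi\al/2)$. As in \cite{KM}, we use Nolan's parametrization \cite{Nol}: $J_1$ has characteristic function $e^\chi$, where
\[
\chi(u)=-|u|^\al+i\be u\,t_\al(|u|^{\al-1}-1).
\]
Expressions containing $t_\al$ are extended to $\al=1$ by continuity. The density $\phi=\phi_{\al,\be}$ of $J_1$ is everywhere positive \cite{Sat}. Define
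\begin{gather*}
\mathfrak l(y;b,t,\al,\be)=-t+\log\phi_{\al,\be}(e^{-t}(y-b)),\\
S=(S_1,\dots,S_4)^\top=\p_{(b,t,\al,\be)}\mathfrak l(\,\cdot\,;0,0,\al,\be),\qquad
\Sigma=\Sigma(\al,\be)=\int SS^\top\phi\,dy.
\end{gather*}
Estimates of the following kind are classical; see \cite{DuM,Mat}. We include a proof because uniformity across $\al=1$ is needed.

\begin{lem}\label{lem:dens}
The following hold uniformly in $(\al,\be)\in K$.
\begin{enumerate}
\item We have $\phi(y)\gtrsim(1+|y|)^{-1-\al}$ and, for each fixed $j,k,l\ge0$,
\[
|\p_y^j\p_\al^k\p_\be^l\phi(y)|\lesssim(1+|y|)^{-1-\al-j}\log^k(2+|y|).
\]
\item $\Sigma$ is smooth in $(\al,\be)$, and $cI_4\le\Sigma\le CI_4$.
\item For $b,t\in\R$ and $(\al',\be')\in K$,
\begin{align*}
\mathfrak d(b,t,\al',\be')&:=-\log\int\phi(y)^{1/2}e^{\mathfrak l(y;b,t,\al',\be')/2}dy\\
&\gtrsim\log(1+b^2)+\log\cosh t+|\al'-\al|^2+|\be'-\be|^2.
\end{align*}
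\end{enumerate}
\end{lem}

\begin{proof}
(1) Write $\p=\p_\al^k\p_\be^l$. The function $(\al-1)t_\al$ is smooth, and
\[
t_\al(|u|^{\al-1}-1)=(\al-1)t_\al\log|u|\int_0^1|u|^{s(\al-1)}ds.
\]
Hence, for $0<|u|\le1$ and $q\ge0$, we have $|\p_u^q\p\chi|\lesssim|u|^{(\al\wedge1)-q}\log^{k+1}(e/|u|)$. For $q\ge2$ this improves to $|u|^{\al-q}\log^k(e/|u|)$, since $\chi''=\al(\al-1)|u|^{\al-2}(-1+i\be t_\al\sgn u)$. Because $2(\al\wedge1)-\al\ge c$, the improved bound also holds for $\p_u^q\p e^\chi$, $q\ge2$. At infinity, all derivatives of $e^\chi$ decay faster than any power. This gives smoothness of $\phi$ and the upper bound for bounded $y$.

For large $|y|$, put $s=\pi/|y|$, $q=j+3$ and $g=u^j\p e^\chi$. The Fourier transform of $g$ at $y$ is bounded by $2^{-q}\|\Delta_s^qg\|_{L^1}$, where $\Delta_s$ is the difference operator with step $s$. By the bound on $g^{(q)}$, the region $|u|>2qs$ contributes $O(s^{1+\al+j}\log^k(1/s))$. Next, $\chi(u)-s^\al\chi(u/s)$ is linear in $u$. So on $|u|\le3qs$, the function $\p e^\chi$ is affine up to $O(s^\al\log^k(1/s))$. As $\Delta_s^q$ annihilates polynomials of degree $j+1$, the remaining region contributes the same order.

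The L\'evy density is $\nu(y)=\pi^{-1}\Gamma(1+\al)\sin(\pi\al/2)(1+\be\sgn y)|y|^{-1-\al}$. Let $J'$ be $J_1$ with its jumps of size greater than $1$ removed; it is uniformly tight. Considering the event of exactly one such jump gives $\phi(y)\gtrsim E[\nu(y-J');|y-J'|>1]$. This proves the lower bound for large $|y|$. For bounded $y$, use positivity and continuity.

(2) Smoothness and boundedness follow from (1). If $\sum_ic_iS_i=0$, then taking Fourier transforms gives $ic_1u+c_2u\chi'+c_3\p_\al\chi+c_4\p_\be\chi=0$ for $u>0$. The real part forces $c_2=c_3=0$, and the imaginary part then forces $c_1=c_4=0$.

(3) Let $z=(b,t,\al'-\al,\be'-\be)$. By (1), $\mathfrak d=z^\top\Sigma z/8+O(|z|^3)$ near $z=0$. Also, $\mathfrak d$ is continuous, and positive for $z\ne0$. It remains to consider large $|z|$.

Let $\ep\sim\phi$ and $\ep'\sim\phi_{\al',\be'}$. For any Borel set $A$, we have $e^{-\mathfrak d}\le P(\ep\in A)^{1/2}+P(b+e^t\ep'\notin A)^{1/2}$. Take $A=\{|y|>e^{t/2}\}$ for $t\ge0$ and $A=\{|y-b|\le e^{t/2}\}$ for $t<0$. This gives $e^{-\mathfrak d}\lesssim e^{-c|t|}$. If $e^{|t|}\le|b|^{1/2}$, the choice $A=\{|y|>|b|/2\}$ gives $e^{-\mathfrak d}\lesssim|b|^{-c}$. Thus $e^{-\mathfrak d}\lesssim(e^{|t|}+|b|)^{-c}$ in all cases.
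\end{proof}

\subsection{Exact and Euler-type likelihood functions}

Let $\eta(x)=(1-e^{-x})/x$. The computation in \cite[Lemma 2.3]{KM} is valid for $\al\ne1$ and extends to $\al=1$ by continuity. It gives
\begin{equation}\label{ar}
Y_{t_j}=\rho Y_{t_{j-1}}+m+e^\gam\ep_j,\qquad \ep_1,\dots,\ep_n\ \text{i.i.d.\ with density }\phi,
\end{equation}
where $\vt=(\rho,m,\gam,\al,\be)=\Psi(\theta)$ is given by
\begin{equation}\label{Psi}
\begin{gathered}
\rho=e^{-\lam h},\qquad e^\gam=\sig\{h\eta(\al\lam h)\}^{1/\al},\\
m=h\eta(\lam h)\mu+\be t_\al\{e^\gam-\sig h\eta(\lam h)\}.
\end{gathered}
\end{equation}
The map $\Psi$ is a bijection onto $(0,\infty)\times\R^2\times K$. Let $P_\vt$ be the law of the sample under \eqref{ar}, and put
\[
\LL_n(\vt)=\sum_{j=1}^n\mathfrak l(Y_{t_j};\rho Y_{t_{j-1}}+m,\gam,\al,\be),\qquad\vt\in\R^3\times K.
\]
The exact log-likelihood is $\ell_n=\LL_n\circ\Psi$. The Euler-type quasi-log-likelihood of \cite{KM} is $\HH_n=\LL_n\circ\Psi^E$, where $\Psi^E$ is obtained from \eqref{Psi} by replacing $e^{-\lam h}$ with $1-\lam h$ and $\eta$ with $1$. The map $\Psi^E$ is a bijection onto $\R^3\times K$.

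Let $\hat\vt_n$ be any measurable global maximizer of $\LL_n$ on $\R^3\times K$, defined arbitrarily when there is none. When a maximizer exists, $\hat\theta_n^E=(\Psi^E)^{-1}(\hat\vt_n)$ maximizes $\HH_n$. If also $\hat\rho_n>0$, then $\hat\theta_n^\star=\Psi^{-1}(\hat\vt_n)$ maximizes $\ell_n$.

\section{Local asymptotics}\label{sec:main}

\subsection{Some notation}

Set
\[
N=\min\Big\{n,\frac1{|\lam|h}\Big\},\qquad \kappa=\min\Big\{\frac12,\frac1\al-\frac12\Big\},
\]
with $N=n$ if $\lam=0$. Let $\bar Y_n=n^{-1}\sum_{j=1}^nY_{t_{j-1}}$ and $\sn^2=\sum_{j=1}^n(Y_{t_{j-1}}-\bar Y_n)^2$. Define the $5\times5$ matrices
\[
\Gamma=\Gamma(\al,\be)=\diag(\Sigma_{11},\Sigma),\qquad
B_n(\gam)=\diag\left(e^{-\gam}\begin{pmatrix}\sn&0\\ \sqrt n\,\bar Y_n&\sqrt n\end{pmatrix},\sqrt n\,I_3\right).
\]
Coordinates in $\R^5$ are numbered $0,\dots,4$. The Studentized MLE is
\begin{equation}\label{stud}
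Z_n=\Gamma(\hat\al_n,\hat\be_n)^{1/2}B_n(\hat\gam_n)(\hat\vt_n-\vt),
\end{equation}
and $Z$ denotes a standard normal vector in $\R^5$.

In limit statements, $h$, $y_0$ and $\theta$ may depend on $n$ in any manner, subject to $(\al,\be)\in K_0$. Such statements are therefore uniform. We call a sequence of non-random invertible matrices $\vp_n$ \emph{admissible} if
\[
G_n=\Gamma^{1/2}B_n(\gam)\vp_n
\]
and $G_n^{-1}$ are both $O_p(1)$. We then write $\vt_v=\vt+\vp_nv$ and
\[
\Delta_n=\vp_n^\top\p_\vt\LL_n(\vt),\qquad\mathcal I_n=-\vp_n^\top\p_\vt^2\LL_n(\vt)\vp_n.
\]

\subsection{Main result}

\begin{thm}\label{thm:main}
\begin{enumerate}
\item There is a constant $C=C(K,K_0)$ such that the following holds for all $n\ge1$, $h>0$, $y_0,\lam,\mu\in\R$, $\sig>0$ and $(\al,\be)\in K_0$, with
\[
\delta_n=CN^{-\kappa}\log^C(3+N).
\]
With probability at least $1-\delta_n$, the function $\ell_n$ attains its global maximum at $\hat\theta_n^\star$. Moreover,
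\begin{gather*}
\sup_{A\subset\R^5\ \mathrm{convex,\ Borel}}|P_\vt(Z_n\in A)-P(Z\in A)|\le\delta_n,\\
\sup_{x\in\R}\big|P_\vt\big(2\{\sup\ell_n-\ell_n(\theta)\}\le x\big)-P(|Z|^2\le x)\big|\le\delta_n.
\end{gather*}

\item Let $N\to\infty$. Admissible sequences exist. For each of them and each $R>0$,
\[
\sup_{|v|\le R}\Big|\LL_n(\vt_v)-\LL_n(\vt)-v^\top\Delta_n+\frac12v^\top\mathcal I_nv\Big|=o_p(1),
\]
and
\[
\big(\Delta_n,\ \mathcal I_n,\ \vp_n^{-1}(\hat\vt_n-\vt)\big)=\big(G_n^\top Z_n,\ G_n^\top G_n,\ G_n^{-1}Z_n\big)+o_p(1).
\]
Along any subsequence with $G_n\cil G$, we have $(Z_n,G_n)\cil(Z,G)$, where $Z$ is independent of $G$. Thus LAMN holds there with information $G^\top G$.

\item In the setting of (2), let $A_n$ be symmetric convex Borel sets, which may depend measurably on the data. For an estimator $\vt_n'$, let $p_n(\vt_n';R)$ be the average of $P_{\vt_v}(\vp_n^{-1}(\vt_n'-\vt_v)\in A_n)$ over the ball $|v|\le R$. Then
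\[
\limsup_{R\to\infty}\limsup_{n\to\infty}\{p_n(\vt_n';R)-p_n(\hat\vt_n;R)\}\le0.
\]
In particular, suppose that $G_n\cil G$ and that, for every $v$, the law of $\vp_n^{-1}(\vt_n'-\vt_v)$ under $P_{\vt_v}$ tends to the same law $\nu$. Then $\nu(A)\le P(G^{-1}Z\in A)$ for every symmetric convex Borel set $A$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:A}. We add some comments.
\begin{enumerate}
\item[1.] For fixed $\lam$, it suffices that $n\to\infty$ and $h\to0$. No relation between $n$ and $h$ is needed.

\item[2.] The coordinate $Z_{n,0}$ equals $\Sigma_{11}(\hat\al_n,\hat\be_n)^{1/2}e^{-\hat\gam_n}\sn(\hat\rho_n-e^{-\lam h})$. Inverting it gives a confidence interval for $\lam$ with coverage error at most $\delta_n$, whatever the sign of $\lam$. No self-weighting is involved.

\item[3.] The rate for $\lam$ does depend on the regime. The proof gives $\hat\lam_n^\star-\lam=O_p(1/(hd_0))$, with $d_0$ as in \eqref{weights}. For fixed $\theta$, $h\to0$ and $T\to\infty$, the order of $hd_0$ is
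\[
n^{1/\al}h^{1/2}\ \ (\lam>0),\qquad n^{1/\al+1/2}h\ \ (\lam=0),\qquad e^{|\lam|T}h^{1/2-1/\al}\ \ (\lam<0).
\]
The first of these exceeds $\sqrt nh^{1-1/\al}$ by the factor $T^{1/\al-1/2}$.

\item[4.] The exact and Euler estimators determine each other explicitly. For instance, $\hat\lam_n^E=(1-e^{-h\hat\lam_n^\star})/h$. For $\lam=1$ and $h=0.2,\,0.1,\,0.05$, this predicts the values $0.9063$, $0.9516$, $0.9754$. The Monte Carlo means in \cite{KM} for $\al=1$ and $T=100$ are $0.9064$, $0.9516$, $0.9755$.
\end{enumerate}

\subsection{Fixed period}

Let $h=T/n$, and let $T$ and $y_0$ be fixed. Put
\[
\vp_n^0=n^{-1/2}\diag(h^{1/\al},h^{1/\al},1,1,1),\qquad \overline{Y^k}=\frac1T\int_0^TY_t^k\,dt.
\]

\begin{thm}\label{thm:fixed}
\begin{enumerate}
\item For every $\al$, the sequence $\vp_n^0$ is admissible. Uniformly for $\theta$ in compact sets,
\[
G_n\cil G=\Gamma^{1/2}\diag\left(\frac1\sig\begin{pmatrix}\{\overline{Y^2}-(\overline{Y^1})^2\}^{1/2}&0\\ \overline{Y^1}&1\end{pmatrix},I_3\right).
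\]
\item Uniformly on compact sets on which $\al>2/3$, parts (2) and (3) of Theorem \ref{thm:main} hold, with the same $G_n$ and $Z_n$, when $(\LL_n,\vt,\vp_n)$ is replaced by $(\ell_n,\theta,(\p_\theta\Psi)^{-1}\vp_n^0)$ and $\hat\vt_n$ by either $\hat\theta_n^\star$ or $\hat\theta_n^E$.
\item Fix $\theta$ with $\al\le2/3$. There are no non-random matrices $\vp_n\to0$ such that, for every $v\in\R^5$,
\[
\ell_n(\theta+\vp_nv)-\ell_n(\theta)=v^\top\Delta_n'-\tfrac12v^\top\mathcal I_n'v+o_p(1).
\]
Here $(\Delta_n',\mathcal I_n')\cil(\mathcal I^{1/2}Z,\mathcal I)$, with $\mathcal I$ a.s.\ positive definite and independent of $Z$.
\end{enumerate}
\end{thm}

For $\al>1$, differentiating \eqref{Psi} shows that the rate matrices of \cite{KM} equal $(\p_\theta\Psi)^{-1}\vp_n^0$ times matrices with invertible limits. So (2) recovers their theorem and extends it to $\al>2/3$ and to global maxima.

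The value $2/3$ is familiar as a limitation of the Euler scheme; see \cite[Remark 2.4]{KuM}. Part (3) concerns the exact likelihood and has a different cause: the function $\mu-\be\sig t_\al$ is estimated so accurately that the curvature of its level sets matters.

\subsection{Sharpness}

\begin{thm}\label{thm:sharp}
\begin{enumerate}
\item Fix $T$, $y_0$ and $\theta$ with $\lam=0$ and $\al>1$, and let $h=T/n$. For all large $n$,
\[
\sup_x|P_\vt(Z_{n,0}\le x)-P(Z_0\le x)|\ge n^{-\kappa}(\log n)^{-C}.
\]
\item Fix $(\al,\be)$, let $n\to\infty$, and assume $\inf_n|\lam|h>0$. There are vectors $\mathsf e_n\in\R^2\times\{0\}^3$, with first entry positive and tending to zero, such that no $\R^3\times K$-valued estimator $\vt_n'$ satisfies
\[
\Gamma(\al_n',\be_n')^{1/2}B_n(\gam_n')(\vt_n'-\vt-t\mathsf e_n)\cil Z\quad\text{under }P_{\vt+t\mathsf e_n}
\]
for every $t\ge0$.
\end{enumerate}
\end{thm}

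The proof of (1) identifies an upward bias in $\hat\lam_n^\star$ of relative order $n^{-\kappa}$. For $\al=1.8$ we have $\kappa=1/18$, which is consistent with the large and slowly decreasing bias reported in \cite{KM} for $T=1$. For $\al\le1$ our exponent is the usual $1/2$, and we do not prove a matching lower bound. We have not optimized the logarithmic factors.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:A}

\subsection{Outline}

We first estimate the regressors in \eqref{ar}. We then approximate the law of the Studentized score, and finally show that the global MLE is close to a linear function of that score.

We may assume that $N$ exceeds a large constant, since otherwise $\delta_n\ge1$. Put $l_N=\log N$. The symbol $\Xi$ stands for a non-negative random variable, which may change at each occurrence, satisfying
\[
\|\Xi\|_{L^p}\le C(p+l_N)^C\qquad\text{for all }p\ge1.
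\]
Sums and products of such variables are of the same type. By Markov's inequality, $P(\Xi>l_N^C)\le N^{-3}$ for a suitable $C$.

We use the following three published results.
\begin{itemize}
\item[(F1)] \cite{PS} For independent centered vectors $U_k$ in a Euclidean space, $E\cosh|\sum U_k|\le\prod E(e^{|U_k|}-|U_k|)$. If $|U_k|\le C$, this is at most $\exp(C'\sum E|U_k|^2)$.
\item[(F2)] \cite[Theorem 1]{APS} Let $y_k$ be predictable vectors, and let $\zeta_k$ be martingale differences with $|\zeta_k|\le C$. Let $A$ be a non-random positive definite matrix and $\bar A=A+\sum y_ky_k^\top$. With probability at least $1-\delta$,
\[
\Big|\bar A^{-1/2}\sum y_k\zeta_k\Big|^2\le2C^2\log\{\delta^{-1}(\det\bar A/\det A)^{1/2}\}.
\]
\item[(F3)] \cite[Section 3]{BR} The standard Gaussian measure of the $s$-neighborhood of the boundary of a convex subset of $\R^5$ is at most $Cs$.
\end{itemize}

\subsection{Size and leverage of the regressors}

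Put $x_k=e^{-\gam}(Y_{t_{k-1}}-y_0)$ for $1\le k\le n$, and $a=e^{-\gam}\{m-(1-\rho)y_0\}$. Then
\[
x=L(a\one+\ep),\qquad L_{jk}=\rho^{j-1-k}I(k<j).
\]
Let $\Pi=I_n-n^{-1}\one\one^\top$ and $D=|\Pi x|=e^{-\gam}\sn$. On $\R^n$ we use the Euclidean norm $|\cdot|$ and the norm $\|y\|=|y|+N^{1/2}|y|_\infty$. A bar denotes the average of the coordinates. With $\rho_+=\rho\vee1$, define
\begin{equation}\label{weights}
M=\sum_{k<n}\rho_+^{-\al k},\qquad\om_k=\rho_+^{-k}M^{-1/\al},\qquad d_0=\rho_+^nM^{1/\al}N^{1/2}.
\end{equation}
We have $|\log\rho|\le1/N$, with equality unless $N=n$. Hence $\sum_{i<n}e^{-ci|\log\rho|}\asymp N$ for each fixed $c>0$. It follows that $M\gtrsim N$, that $M\asymp N$ if $\rho>1$, and that
\[
\sum_{k<n}\om_k^\al=1,\qquad\om_k^\al\lesssim N^{-1},\qquad\sum_{k<n}\om_k^2\lesssim N^{-2\kappa}.
\]

The last column of $L$ is zero. For $k<n$, put $k_*=\min\{k,n-k,\lfloor N\rfloor\}$. The nonzero entries of the column $Le_k$ form a geometric sequence bounded by $\rho_+^{n-k}=d_0\om_kN^{-1/2}$. At least $k_*$ entries of this column vanish, and at least $k_*$ are no less than $\rho_+^{n-k}/e$. Therefore
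\begin{equation}\label{col}
\|Le_k\|\lesssim d_0\om_k,\qquad|\Pi Le_k|\gtrsim d_0\om_k(k_*/N)^{1/2}.
\end{equation}
We also have
\begin{equation}\label{detlev}
|\Pi L\one|_\infty\lesssim N^{-1/2}|\Pi L\one|.
\end{equation}
Indeed, for $\rho\le1$ the entries of $L\one$ lie in $[0,CN]$, and the first $\lfloor N\rfloor$ of them increase in steps of at least $1/e$. Hence $|\Pi L\one|^2\gtrsim N^3$. For $\rho>1$, the vector $\Pi L\one$ read backwards is proportional to the corresponding vector for $1/\rho$.

Let $[y]_z=(-z)\vee(y\wedge z)$, and let $R_k$ be the least of $1,2,4,\dots$ with $|\ep_k|\le R_k$. Define
\begin{gather*}
H=1\vee\max_{k<n}\om_kR_k,\qquad x^\circ=(a+E[\ep_1]_{M^{1/\al}})L\one,\qquad d=d_0+|\Pi x^\circ|,\\
\tD=D\vee(d_0/N),\qquad w=\Pi x/\tD,\qquad Q=1+d_0H/\tD,\\
\xi=(x-\bar x^\circ\one)/d,\qquad V=(V_1,V_2)=\big(D,\sqrt n(\bar x-\bar x^\circ)\big)/d.
\end{gather*}
Note that $P(H>z)\lesssim z^{-\al}$ for $z\ge1$, and that
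\begin{equation}\label{Vbound}
|V|=|\xi|\le1+|x-x^\circ|/d_0,\qquad d\le d_0+D+|x-x^\circ|.
\end{equation}

\begin{lem}\label{lem:design}
\begin{enumerate}
\item We have $\|x-x^\circ\|\le\Xi Hd_0$, and $|x-x^\circ|/d_0$ is uniformly tight.
\item For $t>0$ and $z\ge1$, we have $P(D\le td_0H,\ H\ge z)\lesssim tz^{-\al}$.
\item The variables $\log H$ and $\log Q$ are of type $\Xi$, and
\[
E[\Xi Q]\le l_N^C,\qquad|w|_\infty\le\Xi QN^{-1/2},\qquad d/\tD\le\Xi Q.
\]
Moreover, $V$ and $1/V_1$ are uniformly tight.
\end{enumerate}
\end{lem}

\begin{proof}
(1) For $z\ge1$, define $x^{(z)}$ like $x$, with $\ep_k^{(z)}=[\ep_k]_{z/\om_k}$ in place of $\ep_k$ for $k<n$. Then $x=x^{(z)}$ on $\{H\le z\}$. The tail bound for $\phi$ gives
\[
\om_k\big|E\ep_k^{(z)}-E[\ep_1]_{M^{1/\al}}\big|
\lesssim\om_k^\al\int_{\rho_+^{-k}}^zy^{-\al}dy
\le z\om_k^\al+2M^{-1}\rho^{-\al k/4}I(\rho>1).
\]
The sum over $k$ is $O(z)$. So $\|Ex^{(z)}-x^\circ\|\lesssim zd_0$ by \eqref{col}.

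Next, $U=(x^{(z)}-Ex^{(z)})/(zd_0)$ is a sum of independent centered vectors $U_k$. They satisfy $\|U_k\|\lesssim1$ and
\[
\sum_kE\|U_k\|^2\lesssim z^{-2}\sum_k\om_k^2(z/\om_k)^{2-\al}\le1.
\]
By (F1), $E\cosh|U|\lesssim1$, which proves the tightness claim.

The $j$th coordinate of $N^{1/2}U$ is a sum of bounded independent terms. Its variance $s_j$ satisfies $s_j\lesssim1$ and $\sum_js_j\lesssim N$. By (F1) again, the expected hyperbolic cosine of this coordinate is at most $1+Cs_j$. Summing the excesses over $j$ gives $E\cosh(N^{1/2}|U|_\infty)\lesssim N$. Thus $\Theta_z=\|x^{(z)}-x^\circ\|/(zd_0)$ satisfies $\|\Theta_z\|_{L^p}\lesssim p+l_N$, uniformly in $z$. Splitting according to the size of $H$, we obtain
\[
E\Big(\frac{\|x-x^\circ\|}{Hd_0}\Big)^p\le2^p\sum_{z=1,2,4,\dots}\|\Theta_z\|_{L^{2p}}^p\,P(H>z/2)^{1/2}\le C^p(p+l_N)^p.
\]

(2) Let $\hat k$ be the first maximizer of $\om_kR_k$. Condition on all the $R_k$ and on all $\ep_k$ with $k\ne\hat k$. By Lemma \ref{lem:dens}(1), $\ep_{\hat k}$ has conditional density at most $C/R_{\hat k}$. The inequality $D\le td_0H$ confines it to an interval of length at most $2td_0H/|\Pi Le_{\hat k}|$. By \eqref{col}, the conditional probability is at most
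\[
Ct\,(N/\hat k_*)^{1/2}\{1\vee(\om_{\hat k}R_{\hat k})^{-1}\}.
\]

For every $y>0$, we have $P(\om_jR_j\le y)\le\exp(-c\om_j^\al y^{-\al})$; the left side is zero if $y<\om_j$. Since $\sum_{j\ne k}\om_j^\al\ge1/2$, it follows that
\[
P(\hat k=k,\ \om_kR_k=y)\lesssim\om_k^\al y^{-\al}e^{-cy^{-\al}}.
\]
Multiply by $1\vee y^{-1}$ and sum over $y\in\{\om_k,2\om_k,4\om_k,\dots\}$, keeping only $y\ge z$ if $z>1$. The result is $O(\om_k^\al z^{-\al})$. Finally,
\[
\sum_{k<n}\om_k^\al(N/k_*)^{1/2}\lesssim1+N^{-1}\sum_{i\le N}(N/i)^{1/2}\lesssim1.
\]

(3) If $d_0H/\tD>t$, then $D<d_0H/t$ and $H>t/N$. So (2) gives $P(Q>1+t)\lesssim t^{-1}\{1\wedge(N/t)^\al\}$. Therefore $EQ^{1+1/l_N}\lesssim l_N$, and H\"older's inequality yields $E[\Xi Q]\le l_N^C$. The claims on the logarithms follow from the tail bounds. By \eqref{detlev},
\[
|\Pi x|_\infty\lesssim N^{-1/2}|\Pi x^\circ|+|x-x^\circ|_\infty\lesssim N^{-1/2}(D+\|x-x^\circ\|),
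\]
which bounds $|w|_\infty$. The remaining claims follow from (1), (2) and \eqref{Vbound}.
\end{proof}

In particular, $\tD=D$ outside an event of probability $O(1/N)$. The weights $w_k$ depend on the whole sample, so the next lemma is needed.

\begin{lem}\label{lem:self}
If $|F|\le C$ and $EF(\ep_1)=0$, then
\[
\Big|\sum_kw_kF(\ep_k)\Big|\le\Xi,\qquad\Big|\sum_kw_k^2F(\ep_k)\Big|\le\Xi\,(|w|_\infty+N^{-1}).
\]
\end{lem}

\begin{proof}
The sequence $\xi_k$ is predictable, and $w_k=c_1\xi_k+c_2n^{-1/2}$ with $|c_1|+|c_2|\le\Xi Q$. Thus, for $q=1,2$, we can write $w_k^q=\mathsf c^\top y_k$, where $y_k=(\xi_k^in^{-(q-i)/2})_{i=0}^q$ is predictable. Both $\log(1+|\mathsf c|)$ and $\log(1+\sum|y_k|^2)$ are of type $\Xi$.

Apply (F2) with $A=4^{-i}I$ and $\delta=2^{-i}e^{-t}$, and take a union bound over $i\ge1$. We obtain a variable $\mathsf E\ge0$ with $P(\mathsf E>t)\le e^{-t}$ such that, for all $i$,
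\[
\Big|\sum_kw_k^qF(\ep_k)\Big|^2\lesssim\Big(\sum_kw_k^{2q}+4^{-i}|\mathsf c|^2\Big)\Big\{\mathsf E+i+\log\Big(1+\sum_k|y_k|^2\Big)\Big\}.
\]
Choose $i=\lceil\log_2\{N(1+|\mathsf c|)\}\rceil$ and use $|w|\le1$.
\end{proof}

\subsection{Normal approximation of the score}

Define $W\in\R^5$ by
\[
W_0=\sum_kw_kS_1(\ep_k),\qquad W_i=n^{-1/2}\sum_kS_i(\ep_k)\quad(1\le i\le4).
\]
For a constant $C_1$ to be chosen later, put $r=l_N^{C_1}(|w|_\infty+N^{-1/2})$. By Lemma \ref{lem:design}, $Er\le l_N^CN^{-1/2}$.

\begin{lem}\label{lem:stein}
Let $W'$ satisfy $P(|W'-W|>r)\le l_N^{C_1}N^{-1/2}$. Let $A$ be a convex Borel set, and let $\psi:\R^2\to[0,1]$ be a $C^1$ function with $|\nabla\psi(y)|\le1/(1+|y|)$. Then
\[
\big|E[I_A(W')\psi(V)]-P(\Gamma^{1/2}Z\in A)\,E\psi(V)\big|\le l_N^CN^{-\kappa}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: integration by parts.} Let $\tau_i(y)=\phi(y)^{-1}\int_y^\infty S_i\phi$. Since $\int S_i\phi=0$, Lemma \ref{lem:dens} gives
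\[
\tau_1=1,\qquad|\tau_i(y)|\lesssim(1+|y|)\log(2+|y|),\qquad E[\tau_iS_l'](\ep_1)=\Sigma_{il}.
\]
It also shows that $S_1$, $S_l'$ and $\tau_iS_1'$ are bounded.

Introduce the vector fields $v^0=w$ and $v^i=n^{-1/2}(\tau_i(\ep_k))_k$ for $i\ge1$. Write $\p_v$ for the derivative with respect to $\ep\in\R^n$ in the direction $v$. Let $U$ be a bounded, locally Lipschitz function of $\ep$. Since $(\tau_i\phi)'=-S_i\phi$, integration by parts in each coordinate gives
\begin{equation}\label{ibp}
E[W_iU]=E[\p_{v^i}U]+I(i=0)\,E[U\dv w],
\end{equation}
provided the coordinatewise terms are integrable. For the functions $U$ used below, this follows from the termwise bounds of Step 2.

\emph{Step 2: derivatives.} Almost everywhere,
\[
\p_vw=\tD^{-1}\{I_n-ww^\top I(D>d_0/N)\}\Pi Lv.
\]
The Hilbert--Schmidt norm satisfies $|L|_{\rm HS}\lesssim d_0N^{-\kappa}$ by \eqref{col}. Both $|\tr(\Pi L)|=|\one^\top L\one|/n$ and $|w^\top Lw|$ are at most $|L|_{\rm HS}$. Hence
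\begin{equation}\label{div}
|\dv w|\lesssim QN^{-\kappa}.
\end{equation}

Put $\mathsf S=(S_1(\ep_k))_k$ and $g_k=\mathsf S^\top\Pi Le_k/(d_0\om_k)$. By Hoeffding's inequality, $\|g_k\|_{L^p}\lesssim\sqrt p$. We claim that, for each $v=v^i$,
\begin{equation}\label{key}
|Lv|+|\mathsf S^\top\Pi Lv|\lesssim d_0\sum_{k<n}\om_k(1+|g_k|)|v_k|\le\Xi\,d_0HN^{-\kappa}.
\end{equation}
The first inequality follows from \eqref{col}. For $v=w$, the second follows from the Cauchy--Schwarz and Minkowski inequalities. For $i\ge1$, use $\om_kR_k\le H(1\wedge\om_kR_k)$ to bound the sum by
\[
CHn^{-1/2}\max_{k<n}\{(1+|g_k|)\log(2R_k)\}\sum_{k<n}(1\wedge\om_kR_k).
\]
The maximum has $L^p$-norm $O((p+\log n)^{3/2})$. With $q=(\al\wedge1)(1-1/\log n)$, the last sum has mean at most
\[
ER_1^q\sum_{k<n}\om_k^q\lesssim n^{1-q/\al}\log n\lesssim n^{1/2-\kappa}\log n.
\]
Its terms are independent and lie in $[0,1]$, so its $L^p$-norm is $O(p+n^{1/2-\kappa}\log n)$. Since $(p+\log n)^3n^{-\kappa}\lesssim(p+l_N)^3N^{-\kappa}$, the claim follows.

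We have $|\p_vw|\le|Lv|/\tD$ and $|\p_v\psi(V)|\le|Lv|/(d+D)\le|Lv|/\tD$. Also, $|W_0|\le\Xi$ by Lemma \ref{lem:self}. Thus \eqref{key} gives
\begin{equation}\label{small}
|\p_{v^i}r|+|\p_{v^i}\psi(V)|+|\mathsf S^\top\p_{v^i}w|\le\Xi QN^{-\kappa}.
\end{equation}
For $l\ge1$, we have
\[
\p_vW_0=\sum_kv_kw_kS_1'(\ep_k)+\mathsf S^\top\p_vw,\qquad
\p_vW_l=n^{-1/2}\sum_kv_kS_l'(\ep_k).
\]
Apply Lemma \ref{lem:self} to the sums containing $w$, recalling that $\sum w_k=0$ and that $|w|=1$ with probability $1-O(1/N)$. The other sums are i.i.d.\ averages of variables with logarithmic growth. Together with Lemma \ref{lem:design}(3), this yields
\begin{equation}\label{kernel}
E|\p_{v^i}W_l-\Gamma_{il}|\le l_N^CN^{-\kappa},\qquad0\le i,l\le4.
\end{equation}

\emph{Step 3: Stein's equation.} We may assume $A\ne\emptyset,\R^5$. Let $\varrho$ be the signed distance to $A$, which is convex and $1$-Lipschitz. Let $\zeta$ be smooth and decreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $g(z,s)=\zeta(N(\varrho(z)-s))$ and $s_t=(1-e^{-2t})^{1/2}$, and define
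\[
F(z,s)=-\int_0^\infty\frac{e^{-t}}{s_t}\,E\big[\Gamma^{-1/2}Z\,g(e^{-t}z+s_t\Gamma^{1/2}Z,s)\big]dt.
\]
This is the gradient of the usual semigroup solution of Stein's equation, so
\[
\tr(\Gamma\nabla_zF)-z^\top F=g(z,s)-\bar g(s),\qquad\bar g(s):=Eg(\Gamma^{1/2}Z,s).
\]
Clearly $|F|\lesssim1$. The gradient of $g$ is $O(N)$, and it vanishes unless $z$ is within $1/N$ of the boundary of the convex set $\{\varrho\le s+1/N\}$. The product of $|z|$ and the standard normal density is bounded by a multiple of the $N(0,2I_5)$ density. Hence (F3) gives
\[
|\nabla_{(z,s)}F|\lesssim\int_0^\infty e^{-t}s_t^{-1}(N\wedge s_t^{-1})\,dt\lesssim l_N.
\]

Let $\tilde r$ be either $r$ or $-r-1/N$. Apply \eqref{ibp} with $U=F_i(W,\tilde r)\psi(V)$ and sum over $i$. By \eqref{div}, \eqref{small}, \eqref{kernel} and Lemma \ref{lem:design}(3),
\[
\big|E[\psi(V)\{g(W,\tilde r)-\bar g(\tilde r)\}]\big|\le l_N^CN^{-\kappa}.
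\]
On $\{|W'-W|\le r\}$, we have $g(W,-r-1/N)\le I_A(W')\le g(W,r)$. Finally, (F3) gives $|\bar g(\tilde r)-P(\Gamma^{1/2}Z\in A)|\lesssim r+1/N$. Taking expectations completes the proof.
\end{proof}

\subsection{Local and global behavior of the likelihood}

Let
\[
\Lambda(u)=\LL_n(\vt+B_n(\gam)^{-1}u)-\LL_n(\vt),
\]
for those $u$ which keep $(\al,\be)$ in $K$. On $\{D\ge d_0/N\}$, this equals, up to a term free of $u$,
\[
\sum_k\mathfrak l\Big(\ep_k;\ u_0w_k+\frac{u_1}{\sqrt n},\ \frac{u_2}{\sqrt n},\ \al+\frac{u_3}{\sqrt n},\ \be+\frac{u_4}{\sqrt n}\Big).
\]
We claim that, on this event,
\begin{equation}\label{local}
\nabla\Lambda(0)=W,\qquad\sup_{|u|\le l_N}|\nabla^2\Lambda(u)+\Gamma|\le\Xi\,(|w|_\infty+N^{-1/2}).
\end{equation}
For $|t|\le1$, the parameter derivatives of $\mathfrak l$ of orders one to three are $O(\log^3(2+|y|+|b|))$. Those involving $\p_b$ are bounded. At $u=0$, the Hessian estimate follows from the information identity, Lemma \ref{lem:self} and $\sum w_k=0$. The third derivatives of $\Lambda$ are at most $\Xi(|w|_\infty+n^{-1/2})$ on $|u|\le l_N$, because $\sum|w_k|^3\le|w|_\infty$, $\sum w_k^2=1$ and $\sum|w_k|\le\sqrt n$. This proves \eqref{local}.

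\begin{lem}\label{lem:global}
Let $\pi(u)=l_N\log(1+|u|^2/l_N)$. Outside an event of probability at most $l_N^CN^{-1/2}$, we have $D\ge d_0N^{-1/2}$ and
\[
\Lambda(u)\le Cl_N-c\,\pi(u)\qquad\text{for all }u.
\]
\end{lem}

\begin{proof}
Let $\vp_n$ be the inverse of the matrix obtained from $B_n(\gam)$ by replacing $(\sn,\bar Y_n)$ with $(e^\gam d,\ y_0+e^\gam\bar x^\circ)$. It is non-random, and
\begin{equation}\label{Tmat}
\TT:=B_n(\gam)\vp_n=\diag\left(\begin{pmatrix}V_1&0\\V_2&1\end{pmatrix},I_3\right).
\end{equation}
By Lemma \ref{lem:design} and Markov's inequality, the event
\[
\Omega_n=\{|\xi|\le N^C,\ D\ge d_0N^{-1/2},\ D\ge d/N,\ 2|w|_\infty^2\le1/l_N\}
\]
has probability at least $1-l_N^CN^{-1/2}$. On $\Omega_n$, we have $|\TT|+|\TT^{-1}|\le N^C$.

Fix $v$, and put $u=\TT v$ and $t=v_2/\sqrt n$. Then $e^{\Lambda(u)}=dP_{\vt_v}/dP_\vt$. The location shifts
\[
b_k=v_0\xi_k+v_1/\sqrt n
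\]
are predictable, and equal $u_0w_k+u_1/\sqrt n$ on $\Omega_n$. Let $\mathfrak d_k=\mathfrak d(b_k,t,\al+v_3/\sqrt n,\be+v_4/\sqrt n)$. Successive conditioning gives
\begin{equation}\label{hell}
E\exp\Big\{\frac12\Lambda(u)+\sum_k\mathfrak d_k\Big\}=1.
\end{equation}

On $\Omega_n$, we have $\sum b_k^2=u_0^2+u_1^2$ and $b_k^2\le(u_0^2+u_1^2)/l_N$. By concavity,
\[
\sum_k\log(1+b_k^2)\ge l_N\log\{1+(u_0^2+u_1^2)/l_N\}.
\]
Also, $2n\log\cosh t\ge n\log(1+u_2^2/n)\ge l_N\log(1+u_2^2/l_N)$. By Lemma \ref{lem:dens}(3) and subadditivity of $\log(1+\cdot)$, there is therefore $c_0>0$ such that
\begin{equation}\label{dsum}
\sum_k\mathfrak d_k\ge4c_0\{\pi(u)+n\log\cosh t\}\qquad\text{on }\Omega_n.
\end{equation}

Put $F(v)=\exp\{\frac34\Lambda(\TT v)+c_0\pi(\TT v)\}$ and $F_1=1+|\nabla_v\log F|^6$. By the Cauchy--Schwarz inequality,
\[
E[I_{\Omega_n}FF_1]^2\le E[I_{\Omega_n}e^{\Lambda/2+2c_0\pi}]\;E_{\vt_v}[I_{\Omega_n}F_1^2].
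\]
By \eqref{hell} and \eqref{dsum}, the first factor is at most $(1+N^{-C}|v|^2)^{-2c_0l_N}(\cosh t)^{-4c_0n}$.

For the second factor, note that $\nabla_v\Lambda(\TT v)$ is a martingale sum under $P_{\vt_v}$. Its increments are scores multiplied by $e^{-t}\xi_k$, $e^{-t}n^{-1/2}$ or $n^{-1/2}$. Stop it before $\sum\xi_k^2$ exceeds the bound in $\Omega_n$, and apply Burkholder's inequality. Since also $|\nabla\pi|\le l_N^{1/2}$, the second factor is at most $N^C\cosh^{12}t$.

The domain of $v$ is $\R^3$ times a rectangle with sides longer than $1$. Cover it with bounded overlap by unit cubes contained in it. On each cube, apply the embedding $W^{1,6}\subset L^\infty$ to $F^{1/6}$. This gives $\sup F\lesssim\int FF_1\,dv$. Consequently,
\[
E[I_{\Omega_n}\sup F]\le N^C\int_{\R^5}(1+N^{-C}|v|^2)^{-c_0l_N}dv\le N^{C'}.
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of (1) and (2)}

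Work on the event of Lemma \ref{lem:global}, intersected with the events on which $|W|$ and the variable $\Xi$ in \eqref{local} are at most $l_N^C$. There $\Lambda$ attains its maximum. Every maximizer $\hat u=B_n(\gam)(\hat\vt_n-\vt)$ satisfies $\pi(\hat u)\lesssim l_N$, hence $|\hat u|\le l_N$. So it is an interior point. Moreover $\hat\rho_n>0$, because $|\hat\rho_n-\rho|\le l_N/D$ and $D\gtrsim N^{1/2}$.

From $\nabla\Lambda(\hat u)=0$, \eqref{local} and Taylor's formula around $\hat u$, we get
\[
|\Gamma\hat u-W|+\big|\sqrt{2\Lambda(\hat u)}-|\Gamma^{1/2}\hat u|\big|\le l_N^C(|w|_\infty+N^{-1/2}).
\]
Smoothness of $\Sigma$ gives $|Z_n-\Gamma^{1/2}\hat u|\lesssim l_N^2/\sqrt n$. Thus, for $C_1$ large, Lemma \ref{lem:stein} applies to $W'=\Gamma^{1/2}Z_n$. It also applies to $W'=\sqrt{2\Lambda(\hat u)}\,\Gamma\hat u/|\Gamma^{1/2}\hat u|$, read as $0$ when $\hat u=0$. Taking $\psi=1$, with $A$ an ellipsoid in the second case, proves (1).

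The matrix $\vp_n$ in \eqref{Tmat} is admissible by Lemma \ref{lem:design}(3). For this choice, the expansions in (2) follow from \eqref{local} and the preceding estimates, since $r\to0$ in probability. Letting $\psi$ range over small multiples of non-negative smooth functions with compact support, Lemma \ref{lem:stein} shows that $Z_n$ is asymptotically standard normal and independent of $V$. Hence it is asymptotically independent of $G_n=\Gamma^{1/2}\TT$.

Let $\vp_n'$ be another admissible sequence, with corresponding matrix $G_n'$. The non-random matrix $\vp_n^{-1}\vp_n'=G_n^{-1}G_n'$ and its inverse are tight, hence bounded. So all the statements carry over to $\vp_n'$.

\subsection{Proof of (3)}

Fix $R$. Pass to a subsequence which realizes the inner upper limit and along which $G_n\cil G$. Put $\hat v=\vp_n^{-1}(\hat\vt_n-\vt)$ and $v'=\vp_n^{-1}(\vt_n'-\vt)$. By (2) and Le Cam's first and third lemmas, $P_{\vt_v}$ is contiguous to $P_\vt$, and $(\hat v-v,G_n)\cil(G^{-1}Z,G)$ under $P_{\vt_v}$.

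Give $v$ the uniform prior on $\{|v|\le R\}$. The resulting mixture is also contiguous to $P_\vt$. By the uniform expansion in (2), the posterior is within $o_p(1)$, in total variation, of $N(\hat v,(G_n^\top G_n)^{-1})$ conditioned on the ball. The expected mass of this normal law outside the ball converges to
\[
e(R)=P(|v+G^{-1}(Z+Z')|>R),
\]
where $v$ has the prior law, $Z'$ is a copy of $Z$, and all variables are independent.

By Anderson's inequality, the normal law gives $v'-A_n$ no more mass than $\hat v-A_n$. The expected posterior masses of these two sets are $p_n(\vt_n';R)$ and $p_n(\hat\vt_n;R)$. Their difference is therefore at most $2e(R)+o(1)$. Since $G_n^{-1}$ is tight, $e(R)\to0$ as $R\to\infty$, uniformly over the subsequential limits $G$. This proves the first claim.

For open $A$, the second claim follows from the first by the portmanteau theorem and Fatou's lemma. For general $A$, use its open neighborhoods and the fact that $G^{-1}Z$ has a density. \qed

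\section{Proofs of Theorems \ref{thm:fixed} and \ref{thm:sharp}}\label{app:B}

\subsection{Proof of Theorem \ref{thm:fixed}}

Constants may now also depend on $T$, $y_0$ and a compact set containing $\theta$. Put $l=\log(1/h)$ and $r_n=\sqrt nh^{1-1/\al}$.

(1) Along any convergent sequence of parameters, $J$ converges in law in the Skorokhod space. The same holds for $Y$, which is a continuous function of $J$ and the parameters. Hence $(\bar Y_n,\sn^2/n)$ converges in law to $(\overline{Y^1},\overline{Y^2}-(\overline{Y^1})^2)$. The last entry is positive, because $Y$ is a.s.\ not constant. Since $e^{-\gam}h^{1/\al}\to1/\sig$, the claim follows.

(2) Write $m=h\eta(\lam h)(\mu+\be\sig q)$, where $q=t_\al(e^{\mathcal E}-1)$ and
\[
\mathcal E=\al^{-1}\log\{h\eta(\al\lam h)\}-\log\{h\eta(\lam h)\}=(\al-1)\{l/\al+\lam h\,\mathcal E_1(\al,\lam h)\},
\]
with $\mathcal E_1$ smooth. Put $a_n=1\vee h^{1/\al-1}$. Since $(\al-1)t_\al$ is smooth, the derivatives of $q$ of order at most two are $O(l^Ca_n)$ as long as $\al$ moves by at most $1/l$. Each $\lam$-derivative contributes an additional factor $h$.

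Let $(\delta\lam,\delta\mu,\delta\al,\delta\sig,\delta\be)=(\p_\theta\Psi)^{-1}\vp_n^0v$, with $v$ bounded. The defining system is triangular, and solving it gives
\begin{gather*}
\delta\al,\delta\be=O(n^{-1/2}),\qquad\delta\sig=O(ln^{-1/2}),\\
\delta\lam=O(r_n^{-1}),\qquad\delta\mu=O(l^Ca_nn^{-1/2}).
\end{gather*}
All of these tend to zero. Consider
\[
F_n(v)=(\vp_n^0)^{-1}\{\Psi(\theta+(\p_\theta\Psi)^{-1}\vp_n^0v)-\Psi(\theta)\}.
\]
It satisfies $F_n(0)=0$ and $\nabla F_n(0)=I_5$. On bounded sets, the second derivatives of its $\rho$-, $m$- and $\gam$-components are $O(h/r_n)$, $O(l^Cr_na_n/n)$ and $O(l^C/\sqrt n)$, respectively. Now $r_na_n=r_n\vee\sqrt n$ and $r_n\asymp n^{1/\al-1/2}$. So $F_n$ tends to the identity in $C^2$ on bounded sets when $\al>2/3$. This transfers the likelihood expansion, the score and the observed information to the parameter $\theta$.

The same bounds give $(\vp_n^0)^{-1}(\Psi^E-\Psi)=O(l^Chr_na_n)\to0$ on these neighborhoods. Let $F_n^E$ be $F_n$ with the first $\Psi$ replaced by $\Psi^E$. Both $F_n$ and $F_n^E$ are continuous and injective, and tend to the identity uniformly on balls. By Brouwer's theorem, their images eventually contain any given ball, and their inverses also tend to the identity. Hence both normalized estimators equal $G_n^{-1}Z_n+o_p(1)$. The proof of Theorem \ref{thm:main}(3) used only these expansions, so it applies unchanged.

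(3) Suppose that such matrices exist. Now write $\vp_nv=(\delta\lam,\delta\mu,\delta\al,\delta\sig,\delta\be)$ and
\[
F_n(v)=(\vp_n^0)^{-1}\{\Psi(\theta+\vp_nv)-\Psi(\theta)\}.
\]
For each $v$, the sequence $F_n(v)$ is bounded. Otherwise \eqref{local} and Lemma \ref{lem:global} would make the log-likelihood ratio tend to $-\infty$ along a subsequence.

By \eqref{Psi}, the $\rho$-, $\gam$-, $\al$- and $\be$-components of $F_n(v)$ are then, up to $o(1)$,
\begin{equation}\label{forms}
-r_n\delta\lam,\qquad\sqrt n(\delta\sig/\sig+\al^{-2}l\,\delta\al),\qquad\sqrt n\,\delta\al,\qquad\sqrt n\,\delta\be.
\end{equation}
These are bounded linear forms in $v$. Pass to a subsequence along which they converge, and call the last two limits $\mathsf a(v)$ and $\mathsf b(v)$.

We have $m=h\eta(\lam h)(\mu-\be\sig t_\al)+\be t_\al e^\gam$. The last term contributes $O(1)$ to $F_n(v)$. Hence the increment of $\mu-\be\sig t_\al$ is $O(1/r_n)$, which is $O(1/n)$ because $\al\le2/3$. Adding the increments for $v$ and $-v$ cancels $\mu$ and all first-order terms. Since $\delta\sig=-\sig\al^{-2}l\,\delta\al+O(n^{-1/2})$, Taylor's formula gives
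\[
\frac ln\Big[\mathsf a(v)\{\be t_\al'\mathsf a(v)+t_\al\mathsf b(v)\}+o(1)\Big]=O\Big(\frac1n\Big).
\]
So the product of these two linear forms vanishes identically, and one of them is zero. As $t_\al\ne0$, the forms $\mathsf a$ and $\mathsf b$ are linearly dependent. The four limits in \eqref{forms} therefore vanish on a two-dimensional subspace.

For $v$ in this subspace, only the $m$-component of $F_n(v)$ can stay away from zero. The corresponding column $G_ne_1$ of $G_n$ is non-random. By Theorem \ref{thm:main}(2), the log-likelihood ratio is thus, up to $o_p(1)$, an affine function of the single variable $Z_n^\top G_ne_1$ with bounded non-random coefficients. Subtracting the expansions at $v$ and $-v$ shows that the same is true of $v^\top\Delta_n'$. Take a basis of the subspace and a further subsequence along which the coefficients converge. Then $v^\top\Delta_n'$ converges in probability to a constant for some $v\ne0$. This is impossible, since $v^\top\mathcal I^{1/2}Z$ has a continuous law. \qed

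\subsection{Proof of Theorem \ref{thm:sharp}}

(1) Here $\rho=1$, $N=n$ and $L+L^\top=\one\one^\top-I_n$. Put $w^\circ=\Pi x/D$. Then $\tr(\Pi L)=-(n-1)/2$ and $w^{\circ\top}Lw^\circ=-1/2$.

The vector $\Pi x$ has a bounded density on an $(n-1)$-dimensional space. So for $n\ge3$, the variable $1/D$ is integrable and almost every coordinate line avoids $\{D=0\}$. Integration by parts gives the exact identity
\[
E\sum_kw_k^\circ S_1(\ep_k)=E[\dv w^\circ]=-\frac{n-2}2\,E\Big[\frac1D\Big].
\]
By Theorem \ref{thm:fixed}(1), $D=O_p(n^{1/2+1/\al})$. So the right side is at most $-c'n^{-\kappa}$ for some $c'>0$. The sum on the left and $W_0$ are both $O(\sqrt n)$, and they coincide outside an event of probability $O(1/n)$. Since $\kappa<1/2$, we get $EW_0\le-c'n^{-\kappa}/2$ for large $n$.

Recall that $|W_0|\le\Xi$, and that $|Z_{n,0}-\Sigma_{11}^{-1/2}W_0|\lesssim r$ outside an event of probability $l_N^Cn^{-1/2}$. Truncating at $z=l_N^{C_2}$, with $C_2$ large, we obtain
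\[
E[Z_{n,0}]_z=\Sigma_{11}^{-1/2}EW_0+O(l_N^Cn^{-1/2}).
\]
On the other hand, $|E[Z_{n,0}]_z|$ is at most $2z$ times the Kolmogorov distance in the statement. This proves (1).

(2) Constants may now depend on $\inf|\lam|h$. Fix $p\in(\al\vee1,2)$. Put $z_0=-a/(1-\rho)$ and $x^*=x+z_0\one$, so that $x_1^*=z_0$ and $x^*_{k+1}=\rho x^*_k+\ep_k$. Define
\[
d_*=|z_0|+n^{1/\al}\quad(\rho<1),\qquad d_*=\rho^{n-2}(1+\rho|z_0|)\quad(\rho>1).
\]
We claim that
\begin{equation}\label{lp}
|x^*|_{\ell^p}=O_p(d_*),\qquad d_*/D=O_p(1).
\end{equation}
Note that $|x_j^*-x_k^*|\le\sqrt2D$ for all $j,k$.

Let $\rho<1$. Young's inequality and $|\ep|_{\ell^p}=O_p(n^{1/\al})$ give the first claim. The recursion gives $|\ep_1-(1-\rho)z_0|+\max_{k<n}|\ep_k-\ep_1|\lesssim D$, which implies the second.

Let $\rho>1$. Then $x_k^*=\rho^{k-2}(\rho z_0+\sum_{i<k}\rho^{1-i}\ep_i)$, and $\sum_i\rho^{1-i}|\ep_i|=O_p(1)$. This gives the first claim. For the second, consider $x_n^*-x_1^*$ and use that $\sum_{i<n}\rho^{1-i}\ep_i$ is tight and has a uniformly bounded density.

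Take $\mathsf e_n=d_*^{-1}(1,e^\gam z_0-y_0,0,0,0)^\top$. The log-likelihood ratio at $\vt+t\mathsf e_n$ is
\[
\Lambda_t=\sum_k\{\log\phi(\ep_k-tx_k^*/d_*)-\log\phi(\ep_k)\}.
\]
By Lemma \ref{lem:dens}, $|\log\phi(y-b)-\log\phi(y)|\lesssim\log(1+|b|)$. For $y=\ep_1$ and $|b|\le1$, the mean of this difference is $O(b^2)$. Thus its mean and second moment are $O(|b|^p)$ for all $b$. Stop the sum before $\sum|x_k^*/d_*|^p$ exceeds a large constant, and use \eqref{lp} and Chebyshev's inequality. We find $C'$ such that $P_\vt(\Lambda_t\ge-C't^p)\ge0.9$ for all $t\ge1$ and large $n$.

Suppose that $\vt_n'$ has the stated property. Coordinate $0$ of the Studentized vector is $D_n'(\rho_n'-\rho-t/d_*)$, where $D_n'=\Sigma_{11}(\al_n',\be_n')^{1/2}e^{-\gam_n'}\sn$. The case $t=0$ implies $\gam_n'-\gam\to0$ in $P_\vt$-probability. So by \eqref{lp}, there is $c'>0$ with $P_\vt(D_n'\ge c'd_*)\ge0.9$ for large $n$. The event
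\[
\{D_n'|\rho_n'-\rho|\le2,\ D_n'\ge c'd_*,\ \Lambda_t\ge-C't^p\}
\]
then has $P_\vt$-probability at least $1/2$. Its $P_{\vt+t\mathsf e_n}$-probability is therefore at least $e^{-C't^p}/2$. On this event, coordinate $0$ is at most $2-c't$. Letting $n\to\infty$ gives $e^{-C't^p}/2\le P(Z_0\le2-c't)$. Since $p<2$, this is false for large $t$. \qed

\begin{thebibliography}{99}

\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{Adv. Neural Inf. Process. Syst.} 24, 2011.

\bibitem{ACD} B. Andrews, M. Calder and R. A. Davis. Maximum likelihood estimation for $\al$-stable autoregressive processes. \emph{Ann. Statist.} 37, 2009.

\bibitem{BR} R. N. Bhattacharya and R. Ranga Rao. \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.

\bibitem{BM} A. Brouste and H. Masuda. Efficient estimation of stable L\'evy process with symmetric jumps. \emph{Stat. Inference Stoch. Process.} 21, 2018.

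\bibitem{Cha} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 2009.

\bibitem{CG} E. Cl\'ement and A. Gloter. Joint estimation for SDE driven by locally stable L\'evy processes. \emph{Electron. J. Stat.} 14, 2020.

\bibitem{DuM} W. H. DuMouchel. On the asymptotic normality of the maximum-likelihood estimate when sampling from a stable distribution. \emph{Ann. Statist.} 1, 1973.

\bibitem{Got} F. G\"otze. On the rate of convergence in the multivariate CLT. \emph{Ann. Probab.} 19, 1991.

\bibitem{GPR} A. Gushchin, I. Pavlyukevich and M. Ritsch. Drift estimation for a L\'evy-driven Ornstein--Uhlenbeck process with heavy tails. \emph{Stat. Inference Stoch. Process.} 23, 2020.

\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.

\bibitem{IKM} D. Ivanenko, A. M. Kulik and H. Masuda. Uniform LAN property of locally stable L\'evy process observed at high frequency. \emph{ALEA} 12, 2015.

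\bibitem{Jeg} P. Jeganathan. On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. \emph{Sankhy\=a Ser. A} 44, 1982.

\bibitem{KM} E. Kawamo and H. Masuda. Asymptotic inference for skewed stable Ornstein--Uhlenbeck process. arXiv:2601.19071, 2026.

\bibitem{Kn} K. Knight. Limit theory for autoregressive-parameter estimates in an infinite-variance random walk. \emph{Canad. J. Statist.} 17, 1989.

\bibitem{KuM} O. M. Kulyk and H. Masuda. LAD estimation of locally stable SDE. arXiv:2603.28564, 2026.

\bibitem{M23} H. Masuda. Optimal stable Ornstein--Uhlenbeck regression. \emph{Jpn. J. Stat. Data Sci.} 6, 2023.

\bibitem{Mat} M. Matsui. Asymptotics of maximum likelihood estimation for stable law with continuous parameterization. arXiv:1901.09303, 2019.

\bibitem{Nol} J. P. Nolan. Parameterizations and modes of stable distributions. \emph{Statist. Probab. Lett.} 38, 1998.

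\bibitem{PS} I. F. Pinelis and A. I. Sakhanenko. Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.} 30, 1986.

\bibitem{Sat} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{Yos} N. Yoshida. Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Ann. Inst. Statist. Math.} 63, 2011.

\bibitem{ZC} R.-M. Zhang and N. H. Chan. Maximum likelihood estimation for nearly non-stationary stable autoregressive processes. \emph{J. Time Series Anal.} 33, 2012.

\end{thebibliography}

\end{document}
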